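# A Short Proof of the Optimality System for Bilevel Parameter Learning with $\ell_1$ Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel problem of learning the nonnegative weights of finitely many $\ell_1$ analysis priors in a finite-dimensional denoising model with quadratic data term and quadratic loss. Kunisch and Pock obtained its optimality system by smoothing the lower-level problem and passing to the limit. We give a short proof that uses neither smoothing nor nonconvex variational analysis. The limits of the difference quotients of the lower-level solution lie in a ball, and the admissible adjoint states form a ball of the same family. A symmetry of this family reduces the theorem to one separation of convex sets. The proof applies to local minimizers, to arbitrary linear operators, and to vanishing weights.

**Key words.** regularization parameter, bilevel optimization, nondifferentiable optimization, optimality system, separation theorem

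**AMS subject classifications.** 49J52, 90C33, 90C46, 68U10

## 1. Introduction.

The quality of a variational denoising model depends strongly on the weights given to its priors. If a clean image $g$ and a noisy version $f$ are available, the weights can be chosen so that the reconstruction from $f$ is as close to $g$ as possible. For $\ell_1$ priors this gives the problem

$$
\begin{cases}
\displaystyle\min_{\vartheta\ge 0}\ \mathcal E(x(\vartheta))=\|x(\vartheta)-g\|_2^2\\[1mm]
\displaystyle\text{subject to } x(\vartheta)=\arg\min_x\ \sum_{k=1}^q\vartheta_k\|K_kx\|_1+\frac12\|x-f\|_2^2 .
\end{cases}
\tag{1.1}
$$

The map $\vartheta\mapsto x(\vartheta)$ has kinks, and the lower-level multipliers need not be unique. It is therefore not evident that a minimizer admits an adjoint state. The main theorem of Kunisch and Pock on (1.1), [9, Theorem 4.3], asserts that it does and provides a complete optimality system. The purpose of this note is a simpler proof of that theorem.

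The proof in [9] uses a regularization procedure related to that of [1]. The absolute value is replaced by a $C^2$ function, and a penalty term (Barbu's trick) forces the regularized minimizers to converge to the given one. One then differentiates the regularized problems, bounds their adjoint states and multipliers, and passes to the limit. Two of the complementarity relations require further estimates on the smoothing function.

A second approach, mentioned in [9] with reference to [11], is based on limiting normal cones and coderivatives. For total variation models it was carried out in [5], where the cones are computed on five index sets; see [13] for a recent general calculus. Alternatively, one can pass to a program with complementarity constraints [2]. The most elementary route of this kind that we know rests on the proof of M-stationarity by Harder [7]. It applies Farkas' lemma on every branch of the complementarity constraints and selects a convex combination of the resulting multipliers by a min–max argument. To use it for (1.1), one must also reformulate the problem and translate the multipliers back. These methods yield sign conditions for each index separately, which are not part of the theorem in [9] and are not claimed here.

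Our proof works directly with (1.1) and requires no approximating problems, constraint qualifications, or branches. To each vector $u$ we associate a ball $D(u)$. One monotonicity estimate shows that a perturbation of the weights with first-order forcing $u$ moves the solution in a direction belonging to $D(u)$. The conditions on the adjoint state, apart from stationarity in $\vartheta$, are satisfied by every point of $D(g-x^*)$, where $x^*$ is the optimal state. If none of these points were stationary, separation would give a feasible direction for the weights. A symmetry of $D$ shows that this would be a descent direction.

Several ingredients are known. Estimating difference quotients by monotonicity of the multipliers is standard; see [4] and especially [3, section 2]. The inequality that defines the ball expresses the firm nonexpansiveness of proximal maps [10]. Convex-valued substitutes for derivatives, with adjoints described by support functions, go back to Ioffe's fans [8], and linearization followed by separation is classical [6]. Our contribution is the observation that a single explicit, symmetric family of balls serves both as the linearization and as the set of adjoint states. We have not found this argument in the literature.

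Section 2 fixes the notation and recalls two facts from convex analysis. Section 3 contains the symmetry, the estimate, and the proof of the theorem, followed by two examples.

## 2. Preliminaries.

Throughout, $f,g\in\mathbb R^n$ and $K_1,\dots,K_q\in\mathbb R^{m\times n}$ are arbitrary, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. We write $\operatorname{Sgn}(s)=\{s/|s|\}$ for $s\ne0$ and $\operatorname{Sgn}(0)=[-1,1]$. The subdifferential of the indicator function of $[0,\infty)$ is denoted by $\partial I_{\mathbb R^+}$. Thus $-\partial I_{\mathbb R^+}(s)$ equals $\{0\}$ for $s>0$ and $[0,\infty)$ for $s=0$.

For $\vartheta\ge0$ the lower-level functional is strongly convex, so $x(\vartheta)$ is well defined. By the sum and chain rules for finite convex functions [12, Theorems 23.8 and 23.9], $x=x(\vartheta)$ holds if and only if there is $\lambda=(\lambda_1,\dots,\lambda_q)\in(\mathbb R^m)^q$ with

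$$
x+\sum_{k=1}^q\vartheta_kK_k^T\lambda_k=f,\qquad (\lambda_k)_i\in\operatorname{Sgn}((K_kx)_i)\quad\text{for all }k,i.
\tag{2.1}
$$

We call such a $\lambda$ a *multiplier for* $\vartheta$. The only other result we quote is the separation theorem [12, Corollary 11.4.2]: if $C,N\subset\mathbb R^q$ are nonempty, disjoint, and convex, with $C$ compact and $N$ closed, then there is $h\in\mathbb R^q$ such that

$$
\max_{c\in C}\langle h,c\rangle<\inf_{\nu\in N}\langle h,\nu\rangle .
\tag{2.2}
$$

Finally, for $\sigma\in\operatorname{Sgn}(s)$ and $\sigma'\in\operatorname{Sgn}(s')$ we have

$$
(\sigma'-\sigma)(s'-s)\ge(1-|\sigma|)\,|s'-s|.
\tag{2.3}
$$

For $|\sigma|=1$ this is the monotonicity of $\operatorname{Sgn}$. For $|\sigma|<1$ we have $s=0$, and the left-hand side equals $|s'|-\sigma s'$.

## 3. The $\ell_1$ model.

Fix $\vartheta^*\ge0$, set $x^*=x(\vartheta^*)$, and choose a multiplier $\lambda$ for $\vartheta^*$ such that

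$$
|(\lambda_k)_i|=1\quad\text{for all } i\text{ whenever }\vartheta_k^*=0.
\tag{3.1}
$$

This is always possible: if $\vartheta_k^*=0$, then the entries of $\lambda_k$ in $(-1,1)$ can be replaced by $1$ without affecting (2.1). Define the subspaces

$$
\begin{aligned}
L&=\{v\in\mathbb R^n:\ (K_kv)_i=0\text{ whenever }(K_kx^*)_i=0\},\\
V&=\{v\in\mathbb R^n:\ (K_kv)_i=0\text{ whenever }|(\lambda_k)_i|<1\}.
\end{aligned}
$$

Then $x^*\in L\subset V$. For $u\in\mathbb R^n$ we set

$$
D(u)=\{v\in V:\ u-v\in L^\perp,\ \langle u-v,v\rangle\ge0\}.
$$

### 3.1. Symmetry.

The following property takes the place of the symmetry of the lower-level Hessian in a smooth model.

**Proposition 3.1.** *The sets $D(u)$ are nonempty, convex, and compact, and*

$$
\min_{v\in D(u)}\langle v,r\rangle=\min_{v\in D(r)}\langle v,u\rangle\quad\text{for all }u,r\in\mathbb R^n.
\tag{3.2}
$$

*Proof.* Let $P$ and $Q$ be the orthogonal projections onto $L$ and $W=V\cap L^\perp$. The conditions $v\in V$ and $u-v\in L^\perp$ say that $v=Pu+w$ with $w\in W$. For such $v$,

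$$
\langle u-v,v\rangle=\langle Qu-w,w\rangle=\tfrac14\|Qu\|_2^2-\|w-\tfrac12Qu\|_2^2 .
$$

Hence $D(u)$ is the closed ball in $Pu+W$ with center $Pu+\frac12Qu$ and radius $\frac12\|Qu\|_2$. Consequently

$$
\min_{v\in D(u)}\langle v,r\rangle=\langle Pu,r\rangle+\tfrac12\langle Qu,r\rangle-\tfrac12\|Qu\|_2\|Qr\|_2,
$$

and this expression is symmetric in $u$ and $r$. ∎

### 3.2. Difference quotients.

We do not need to compute the directional derivative of $x(\vartheta)$, or even to know that it exists. An inclusion suffices.

**Proposition 3.2.** *Let $h\in\mathbb R^q$ satisfy $h_k\ge0$ whenever $\vartheta_k^*=0$, and set $u=-\sum_kh_kK_k^T\lambda_k$. Then the quotients*

$$
d_t=\frac{x(\vartheta^*+th)-x^*}{t},
$$

*defined for small $t>0$, are bounded, and all their accumulation points as $t\to0^+$ belong to $D(u)$.*

*Proof.* Let $\lambda^t$ be any multiplier for $\vartheta^t=\vartheta^*+th\ge0$. Subtracting the equations (2.1) for $\vartheta^t$ and $\vartheta^*$ gives

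$$
t\,(u-d_t)=\sum_{k}\vartheta_k^tK_k^T(\lambda_k^t-\lambda_k).
\tag{3.3}
$$

We take the inner product with $d_t$ and apply (2.3) to each entry, with $s'-s=t(K_kd_t)_i$. This yields

$$
t\,\langle u-d_t,d_t\rangle\ \ge\ \sum_{k,i}\vartheta_k^t\,\bigl(1-|(\lambda_k)_i|\bigr)\,|(K_kd_t)_i|\ \ge\ 0 .
\tag{3.4}
$$

Hence $\|d_t\|_2\le\|u\|_2$, and every accumulation point $d$ satisfies $\langle u-d,d\rangle\ge0$. The left-hand side of (3.4) tends to zero, so $\vartheta^*_k(1-|(\lambda_k)_i|)|(K_kd)_i|=0$ for all $k,i$. By (3.1) this implies $d\in V$.

Finally, $x(\vartheta^t)=x^*+td_t\to x^*$. For small $t$ we therefore have $(\lambda_k^t)_i=(\lambda_k)_i$ whenever $(K_kx^*)_i\ne0$. The right-hand side of (3.3) is then orthogonal to $L$, and so $u-d\in L^\perp$. ∎

### 3.3. Optimality system.

System (3.5) below is system (4.14) of [9], and the theorem contains [9, Theorem 4.3].

**Theorem 3.3.** *Let $\vartheta^*\ge0$ be a local solution of (1.1), and let $x^*=x(\vartheta^*)$. Then there are $p,\xi\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_q\in\mathbb R^m$ such that, for all $k$ and $i$,*

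$$
\begin{cases}
x^*+\sum_{k=1}^q\vartheta_k^*K_k^T\lambda_k=f,\\
(\lambda_k)_i\in\operatorname{Sgn}((K_kx^*)_i),\\
p+\xi=-(x^*-g),\\
\langle\lambda_k,K_kp\rangle\in-\partial I_{\mathbb R^+}(\vartheta_k^*),\\
\langle\xi,p\rangle\ge0,\\
\langle x^*-g,p\rangle\le0,\\
\langle\xi,x^*\rangle=0,\\
(K_kp)_i=0\quad\text{if }|(\lambda_k)_i|<1.
\end{cases}
\tag{3.5}
$$

*Moreover, $\lambda$ can be any multiplier for $\vartheta^*$ satisfying (3.1), and $\xi$ can be chosen in $L^\perp$.*

*Proof.* Fix $\lambda$ as in (3.1). The first two lines of (3.5) hold by (2.1). Set $r=g-x^*$.

(i) Let $p\in D(r)$ and $\xi=r-p$. Then $\xi\in L^\perp$, and the third, fifth, and eighth lines hold by definition. The seventh follows from $x^*\in L$, and the sixth from $\langle r,p\rangle=\|p\|_2^2+\langle\xi,p\rangle\ge0$. It remains to choose $p\in D(r)$ so that the fourth line holds. In other words, we must show that the sets

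$$
C=\bigl\{(\langle\lambda_k,K_kp\rangle)_{k=1}^q:\ p\in D(r)\bigr\},\qquad
N=\{\nu\in\mathbb R^q:\ \nu\ge0,\ \nu_k=0\text{ if }\vartheta_k^*>0\}
$$

intersect.

(ii) Suppose they do not. By Proposition 3.1, $C$ is nonempty, convex, and compact, so there is $h$ satisfying (2.2). Since $N$ is a cone, the infimum in (2.2) is zero, and hence $h_k\ge0$ whenever $\vartheta_k^*=0$. With $u=-\sum_kh_kK_k^T\lambda_k$, inequality (2.2) reads

$$
\min_{p\in D(r)}\langle p,u\rangle>0 .
$$

By (3.2) it follows that $\langle d,r\rangle>0$ for every $d\in D(u)$.

(iii) By Proposition 3.2, $d_t\to d\in D(u)$ along some sequence $t\to0^+$. Along this sequence,

$$
\frac{\mathcal E(x(\vartheta^*+th))-\mathcal E(x^*)}{t}=-2\langle d_t,r\rangle+t\|d_t\|_2^2\ \longrightarrow\ -2\langle d,r\rangle<0 .
$$

This contradicts the local optimality of $\vartheta^*$. ∎

*Remark 3.4.* Vanishing weights enter the proof only through the choice (3.1) and the sign of $h_k$. In [9, Appendix A, step (iii)], the bound used for the last line of (3.5) carries the regularized weight $\vartheta_{\varepsilon,k}$ as a factor, so the case $\vartheta_k^*=0$ needs an additional argument there. Theorem 3.3 covers this case.

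The following examples are not needed for the proof. The first shows why the whole ball is used, rather than the adjoint state of one smooth piece of $x(\vartheta)$.

*Example 3.5.* Let $q=1$, $K_1=I\in\mathbb R^{2\times2}$, $f=(2,1)$, and $g=(2,-2)$. Then $x(\vartheta)=(\max(0,2-\vartheta),\max(0,1-\vartheta))$. The loss equals $\vartheta^2+(3-\vartheta)^2$ on $[0,1]$, $\vartheta^2+4$ on $[1,2]$, and $8$ on $[2,\infty)$. Its minimizer is $\vartheta^*=1$, with $x^*=(1,0)$ and $\lambda_1=(1,1)$.

The set $D(g-x^*)$ is the segment from $(1,-2)$ to $(1,0)$. Its endpoints are the adjoint states of the pieces to the left and right of $\vartheta^*$. The third, fourth, and seventh lines of (3.5) force $p=(1,-1)$, the center of the ball.

The second example shows that (3.1) cannot simply be omitted from the last sentence of the theorem.

*Example 3.6.* Let $q=1$, $K_1=\begin{pmatrix}1&-2\\0&1\end{pmatrix}$, $f=(1,0)$, and $g=(0,-2)$. For $0\le\vartheta<\frac13$ we have $x(\vartheta)=(1-\vartheta,\vartheta)$, with loss $5+2\vartheta+2\vartheta^2$. Hence $\vartheta^*=0$ is a local solution. For the multiplier $\lambda_1=(1,0)$, the third, seventh, and eighth lines of (3.5) force $p=(-1,0)$. Then $\langle\lambda_1,K_1p\rangle=-1$, which violates the fourth line.

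## 4. Conclusion and outlook.

We have derived the optimality system of Kunisch and Pock for (1.1), at every local minimizer, from one monotonicity estimate, the support function of a ball, and one separation. The argument also shows that every lower-level multiplier satisfying (3.1) can be completed to a solution of the system.

Finite dimensionality was used for the compactness of $C$ and of the difference quotients, and for the persistence of the nonzero signs of $K_kx^*$. It would be interesting to know whether the argument can be adapted to function spaces, and whether a refinement of $D$ gives the indexwise conditions of M-stationarity with similar effort.
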